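# A Short Proof of Supervisor Localization for Timed Discrete-Event Systems under Partial Observation and Communication Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the localization theorem of Zhang and Cai for timed discrete-event systems. The theorem says that local preemptors and controllers built from arbitrary preemption and control covers jointly reproduce the monolithic controlled behavior. We assume only that this behavior is nonempty, controllable, and closed relative to the marked behavior of the plant; observability serves only to ensure that covers exist. Controllability assigns every minimal illegal string to some local generator, and a single lemma shows that each generator accepts all legal strings and rejects those assigned to it. The generators may observe different events, so the same proof gives the theorem on communication delay. Two of the original definitions must be read in their intended sense, and an example shows why.

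**Keywords:** Timed discrete-event systems, partial observation, communication delay, supervisor localization.

## I. Introduction

In [1] Cai and Wonham introduced *supervisor localization*, which replaces a monolithic supervisor by local controllers with the same joint effect. The method was carried over in [2] to the timed discrete-event systems (TDES) of Brandin and Wonham [3], and in [4] to untimed systems under partial observation. Zhang and Cai [5] treated time and partial observation together. Their main theorem [5, Theorem 1] states that their local preemptors and controllers achieve exactly the closed and marked behavior of the monolithic supervisor. Their second theorem extends this to delayed communication.

The proof in [5] is an induction on the strings admitted by all local generators together. Its *tick* step distinguishes observable from unobservable *tick*, examines three alternatives for every forcible event, and then combines the outcomes by controllability. The other events, the reverse inclusion and the marked behavior are referred to analogous arguments in [4]. The correctness of each individual generator takes two further lemmas, and the induction is repeated for communication delay.

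In this paper we apply controllability first, before any local generator is built. Call a plant string an *exit* if it leaves the controlled behavior at its last event. Timed controllability says that a particular prohibitible or forcible event is responsible for each exit. It then remains to check one generator against its own exits. This gives three simplifications.

1) One lemma treats preemptors and controllers alike. The three alternatives of the *tick* step disappear, since the responsible forcible event is known in advance. The lemma yields both individual and collective correctness.

2) No marking consistency is needed. The controlled behavior in [5] is $L_m(\mathbf G)$-closed, so the marked equality takes one line. In fact the marking condition imposed on control covers in [5] always holds.

3) No second proof is needed for communication delay. The lemma concerns one generator at a time, so each may have its own observable events.

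The result holds for every nonempty, controllable, $L_m(\mathbf G)$-closed regular behavior and every choice of covers, overlapping or not. We read two definitions of [5] in the sense in which its proofs use them: a successor cell must contain *all* successors, and the correctness of a single controller is required only after legal strings. Section IV-D shows that the claims of [5] fail under the literal readings.

We note that the invariant inside our lemma, that the current cell contains the current state, is classical. It underlies the closed covers of Paull and Unger [6] and supervisor reduction [7], [8], and it is used in [4], [5]. The closest unified argument known to us is that of Su [9, Theorem 1], for one untimed supervisor over the full alphabet under any observation. It makes separate passes for the two inclusions and for marking. It allows supervisors that restrict marking, which [5] does not need, but it does not treat preemption or local alphabets. The idea of splitting a control problem into subproblems that separate legal from illegal continuations appears in Ritsuka and Rudie [10]. Our contribution is the shorter proof obtained by splitting the timed exits first. The construction and the theorems are due to [5].

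Section II fixes notation and Section III states the problem. Section IV gives the construction and the proof. Section V treats communication delay, and Section VI concludes.

## II. Preliminaries

A *generator* is a finite deterministic automaton with a partial transition function. The plant is a generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ whose alphabet contains the clock event $tick$. Every TDES has this form, and no other property of TDES is used. Write $\delta(q,s)!$ when $\delta(q,s)$ is defined. The closed and marked behaviors are
$$L(\mathbf G)=\{s\mid\delta(q_0,s)!\},\qquad L_m(\mathbf G)=\{s\mid\delta(q_0,s)\in Q_m\}.$$
The set of prefixes of a language $K$ is $\overline K$. The *natural projection* onto a subalphabet erases all other events.

Let $\Sigma_{hib},\Sigma_{for}\subseteq\Sigma\setminus\{tick\}$ be the *prohibitible* and the *forcible* events; these sets may overlap. Events outside $\Sigma_{hib}\cup\{tick\}$ are *uncontrollable*. A language $K\subseteq L_m(\mathbf G)$ is

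- *controllable* if $s\in\overline K$ and $s\sigma\in L(\mathbf G)$ imply $s\sigma\in\overline K$ whenever $\sigma$ is uncontrollable, or $\sigma=tick$ and no $\alpha\in\Sigma_{for}$ has $s\alpha\in\overline K$;
- *$L_m(\mathbf G)$-closed* if $\overline K\cap L_m(\mathbf G)=K$;
- *observable for $\sigma$ under $\Sigma_o\subseteq\Sigma$* if, with $P$ the natural projection onto $\Sigma_o$, all strings $s,t$ satisfy
$$Ps=Pt,\quad t\sigma\in\overline K,\quad s\in\overline K,\quad s\sigma\in L(\mathbf G)\quad\Rightarrow\quad s\sigma\in\overline K. \tag{1}$$

Throughout, $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ is a generator with
$$L_m(\mathbf{SUP})=K,\qquad L(\mathbf{SUP})=\overline K,\qquad \emptyset\ne K\subseteq L_m(\mathbf G). \tag{2}$$
Strings in $\overline K$ are called *legal*.

In [5], $K$ is the supremal controllable, $L_m(\mathbf G)$-closed and relatively observable sublanguage of a specification [11], and it has all three properties. Relative observability requires (1) for every event, with $s$ ranging over a superset of $\overline K$. It therefore implies (1).

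## III. Formulation of the Localization Problem

Let $\Lambda$ be the disjoint union of $\Sigma_{for}$ and $\Sigma_{hib}$, so that an event of both kinds gives two indices. We write $\alpha$ for an index from $\Sigma_{for}$, $\beta$ for one from $\Sigma_{hib}$, and $\lambda$ for either. Each index has a set $\Gamma_\lambda$ of *own events* and a *guarded event* $c_\lambda\in\Gamma_\lambda$:
$$\Gamma_\alpha=\{\alpha,tick\},\quad c_\alpha=tick;\qquad\qquad \Gamma_\beta=\{\beta\},\quad c_\beta=\beta.$$
Each index also has a set $\Sigma_{o,\lambda}\subseteq\Sigma$ of observable events. In [5, Theorem 1] these sets are all equal.

A generator $\mathbf{LOC}_\lambda$ over an alphabet $\Sigma_\lambda$ is *feasible* if $\Gamma_\lambda\subseteq\Sigma_\lambda\subseteq\Sigma_{o,\lambda}\cup\Gamma_\lambda$ and only events of $\Sigma_{o,\lambda}$ change its state. With $P_\lambda$ the natural projection onto $\Sigma_\lambda$, put
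$$L_\lambda=P_\lambda^{-1}L(\mathbf{LOC}_\lambda),\qquad L_{m,\lambda}=P_\lambda^{-1}L_m(\mathbf{LOC}_\lambda).$$
The language $L_\lambda$ is prefix-closed and contains $L_{m,\lambda}$.

A feasible $\mathbf{LOC}_\alpha$ is a *local preemptor* if
$$s.tick\in L_\alpha\cap L(\mathbf G)\iff s.tick\in\overline K\qquad\text{whenever } s\alpha\in\overline K. \tag{3}$$
A feasible $\mathbf{LOC}_\beta$ is a *local controller* if
$$s\beta\in L_\beta\cap L(\mathbf G)\iff s\beta\in\overline K\qquad\text{whenever } s\in\overline K. \tag{4}$$

Let $L(\mathbf{LOC})=\bigcap_\lambda L_\lambda$ and $L_m(\mathbf{LOC})=\bigcap_\lambda L_{m,\lambda}$, an empty intersection being $\Sigma^*$. The *Partial-Observation Supervisor Localization Problem* asks for local preemptors and controllers, one for each index, such that
$$L(\mathbf G)\cap L(\mathbf{LOC})=L(\mathbf{SUP}), \tag{5}$$
$$L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L_m(\mathbf{SUP}). \tag{6}$$

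## IV. Localization Procedure and Its Proof

### A. Exits of the Controlled Behavior

The set of *exits* is
$$B=\{s\sigma\in L(\mathbf G)\setminus\overline K\mid s\in\overline K,\ \sigma\in\Sigma\}.$$
Assign exits to indices by
$$B_\alpha=\{s.tick\in B\mid s\alpha\in\overline K\},\qquad B_\beta=B\cap\Sigma^*\beta.$$
If $K$ is controllable, no exit ends in an uncontrollable event, and every exit $s.tick$ has $s\alpha\in\overline K$ for some forcible $\alpha$. Thus controllability gives
$$B=\bigcup_{\lambda\in\Lambda}B_\lambda. \tag{7}$$

### B. Localization of Preemptive and Disabling Action

We state the construction of [5] once for both kinds of index. Fix $\lambda$. Write $c=c_\lambda$, $\Sigma_o=\Sigma_{o,\lambda}$ and $\Sigma_{uo}=\Sigma\setminus\Sigma_o$, and let $P$ be the natural projection onto $\Sigma_o$.

For $s\in\Sigma^*$ let
$$U(s)=\{\xi(x_0,t)\mid t\in\overline K,\ Pt=Ps\}.$$
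The nonempty sets of this form are the *uncertainty sets*. They make up the family $\mathcal U(X)=\{U(s)\mid s\in\overline K\}$. For $U\in\mathcal U(X)$ define
$$E(U)=\{\sigma\in\Sigma\mid(\exists x\in U)\ \xi(x,\sigma)!\},$$
$$\hat\xi(U,\sigma)=\{\xi(x,u\sigma v)\mid x\in U,\ u,v\in\Sigma_{uo}^*\}\qquad(\sigma\in\Sigma_o).$$
For $s\in\overline K$ and $\sigma\in\Sigma_o$,
$$\hat\xi(U(s),\sigma)=U(s\sigma),\quad\text{and this set is nonempty iff }\sigma\in E(U(s)). \tag{8}$$
Indeed, both sets consist of the states $\xi(x_0,t\sigma v)$ with $Pt=Ps$ and $v\in\Sigma_{uo}^*$. Such a state exists iff $\xi(x_0,t\sigma)!$ for one of these $t$.

**Definition 1.** Let $\{\mathcal U_i\mid i\in I\}$ be a finite family of nonempty sets, called *cells*, with union $\mathcal U(X)$. Put $E_i=\bigcup_{U\in\mathcal U_i}E(U)$. The family is a *$\lambda$-cover* if, for every $i\in I$:

- **(C1)** if $sc\in B_\lambda$ and $U(s)\in\mathcal U_i$, then $c\notin E_i$;
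- **(C2)** for every $\sigma\in E_i\cap\Sigma_o$, some cell contains all the nonempty sets $\hat\xi(U,\sigma)$ with $U\in\mathcal U_i$.

Remark 1 below checks that the preemption and control covers of [5] satisfy this definition. Given a $\lambda$-cover, build $\mathbf{LOC}_\lambda=(I,\Sigma_\lambda,\eta,i_0,I_m)$ as follows.

**Step (i).** Choose any $i_0$ with $U(\epsilon)\in\mathcal U_{i_0}$. Let $I_m$ consist of those $i$ for which some $U\in\mathcal U_i$ meets $X_m$.

**Step (ii).** For $i\in I$ and $\sigma\in E_i\cap\Sigma_o$, let $\zeta(i,\sigma)$ be the index of any cell supplied by (C2). Let $\Sigma_\lambda$ consist of $\Gamma_\lambda$ and all $\sigma$ for which some $\zeta(i,\sigma)$ is defined and differs from $i$.

**Step (iii).** For $\sigma\in\Sigma_\lambda$, set
$$\eta(i,\sigma)=\begin{cases}\zeta(i,\sigma)&\text{if }\sigma\in E_i\cap\Sigma_o,\\ i&\text{if }\sigma\in E_i\cap\Sigma_{uo},\\ \text{undefined}&\text{if }\sigma\notin E_i.\end{cases} \tag{9}$$

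By Steps (ii) and (iii), $\mathbf{LOC}_\lambda$ is feasible. We need one further property.

**Lemma 1.** *Assume (2). Every generator built from a $\lambda$-cover by Steps (i)–(iii) satisfies*
$$K\subseteq L_{m,\lambda}\qquad\text{and}\qquad B_\lambda\cap L_\lambda=\emptyset.$$

We prove the lemma after deriving the theorem from it.

### C. Main Result

**Theorem 1.** *Let $K$ in (2) be controllable and $L_m(\mathbf G)$-closed.*

*(a) For each $\lambda\in\Lambda$, let $\mathbf{LOC}_\lambda$ be built by Steps (i)–(iii) from any $\lambda$-cover. These generators solve the Partial-Observation Supervisor Localization Problem; that is, (3)–(6) hold.*

*(b) A $\lambda$-cover exists if $K$ is observable for $c_\lambda$ under $\Sigma_{o,\lambda}$.*

Taking all $\Sigma_{o,\lambda}$ equal, and $K$ the supremal language described in Section II, gives [5, Theorem 1].

*Proof of Theorem 1.* (a) By Lemma 1, each prefix-closed language $L_\lambda$ contains $K$. Hence $\overline K\subseteq L(\mathbf G)\cap L(\mathbf{LOC})$.

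Now let $w\in L(\mathbf G)\setminus\overline K$. Since $\epsilon\in\overline K$, the shortest prefix of $w$ outside $\overline K$ is an exit. By (7) it lies in some $B_\lambda$, and by Lemma 1 it lies outside $L_\lambda$. So $w\notin L_\lambda$, which proves (5).

Lemma 1, (5) and $L_m(\mathbf G)$-closedness give (6):
$$K\subseteq L_m(\mathbf G)\cap L_m(\mathbf{LOC})\subseteq L_m(\mathbf G)\cap\overline K=K.$$

In (3) and (4), ($\Leftarrow$) holds because $\overline K\subseteq L_\lambda\cap L(\mathbf G)$. A failure of ($\Rightarrow$) would put $sc_\lambda$ in $B_\lambda\cap L_\lambda$, which is empty.

(b) Take the singleton cells, for which (C2) follows from (8). If (C1) failed, there would be an exit $sc$ with $c\in E(U(s))$. Then $tc\in\overline K$ for some $t$ with $Pt=Ps$, and (1) gives $sc\in\overline K$, a contradiction. $\square$

*Proof of Lemma 1.* Write $y(s)=\eta(i_0,P_\lambda s)$. We claim that
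$$y(s)\text{ is defined and }U(s)\in\mathcal U_{y(s)}\qquad\text{for all }s\in\overline K. \tag{10}$$
For $s=\epsilon$ this is Step (i). Suppose it holds for $s$, put $i=y(s)$, and let $s\sigma\in\overline K$. Then $\sigma\in E(U(s))\subseteq E_i$. So $y(s\sigma)$ is defined, either by (9) or because $P_\lambda$ erases $\sigma$.

- If $\sigma\in\Sigma_{uo}$, then $U(s\sigma)=U(s)$ and $y(s\sigma)=i$.
- If $\sigma\in\Sigma_o$, then $U(s\sigma)\in\mathcal U_{\zeta(i,\sigma)}$ by (8) and Step (ii). Moreover $y(s\sigma)=\zeta(i,\sigma)$: this is (9) when $\sigma\in\Sigma_\lambda$, and otherwise both sides equal $i$.

This proves (10).

If $s\in K$, then $\xi(x_0,s)\in U(s)\cap X_m$. By (10), $y(s)\in I_m$, so $s\in L_{m,\lambda}$.

If $sc\in B_\lambda$, then (10) and (C1) give $c\notin E_{y(s)}$. Since $c\in\Sigma_\lambda$, (9) gives $sc\notin L_\lambda$. $\square$

**Remark 1 (agreement with the construction of [5]).** In [5], $E_c(U)=1$ means $c\in E(U)$. The functions $D_\beta$ and $F_\alpha$ of [5] equal 1 at $U$ when there are $x\in U$ and $s\in\Sigma^*$ with
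$$\xi(x_0,s)=x,\qquad\hat\xi(U(\epsilon),Ps)=U,\qquad\delta(q_0,sc)!,\qquad\neg\,\xi(x,c)!,$$
and, for $F_\alpha$, also $\xi(x,\alpha)!$. By (8), $\hat\xi(U(\epsilon),Ps)=U(s)$ for $s\in\overline K$. So both definitions say that $U=U(s)$ for some $sc\in B_\lambda$.

The consistency requirements $E_{tick}(U')F_\alpha(U)=0$ and $E_\beta(U')D_\beta(U)=0$, for all $U,U'$ in a cell, are therefore both (C1). By (8), the second cover condition of [5] is (C2). The map $\zeta$ is the transition function of the intermediate generator $\mathbf J$ of [5], and the second line of (9) gives the selfloops added there through the functions $\psi$.

Control covers in [5] must also satisfy $T(U)=T(U')\Rightarrow M(U)=M(U')$ within each cell. Here $M(U)=1$ iff $U=U(s)$ for some $s\in K$, and $T(U)=1$ iff $U=U(s)$ for some $s\in\overline K\cap L_m(\mathbf G)$. For $L_m(\mathbf G)$-closed $K$ we have $M=T$, so this condition is vacuous.

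### D. Case Study: Machine with Urgent Repair

A machine has states $work$ (initial), $down$ and $done$ (marked), with transitions
$$work\xrightarrow{f}done,\qquad work\xrightarrow{b}down\xrightarrow{r}done.$$
All time bounds are $(0,\infty)$, so $tick$ is a selfloop at every state. Only $f$ is unobservable. Let $\Sigma_{for}=\Sigma_{hib}=\{r\}$, so that the repair $r$ gives two indices $\alpha$ and $\beta$.

Obtain $\mathbf{SUP}$ by deleting the $tick$ selfloop at $down$. Its marked behavior is controllable, observable and $L_m(\mathbf G)$-closed. The exits are the strings $tick^n.b.tick$ with $n\ge0$. They all lie in $B_\alpha$, and $B_\beta$ is empty. The cells
$$\mathcal U_0=\{\{work,done\},\{done\}\},\qquad\mathcal U_1=\{\{down\}\}$$
form an $\alpha$-cover. The resulting preemptor has transitions $0\xrightarrow{tick}0$, $0\xrightarrow{b}1$ and $1\xrightarrow{r}0$. A single cell forms a $\beta$-cover, and then $L_\beta=\Sigma^*$.

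This example shows that the two readings announced in Section I are necessary.

(i) *Successor cells.* As printed, [5, Eq. (15)] allows $\zeta(i,\sigma)=j$ as soon as one successor of $\mathcal U_i$ lies in $\mathcal U_j$. Step (ii) requires all successors to lie there, as do [2] and [9]; for partitions the two rules agree. Add the cell $\mathcal U_2=\{\{done\}\}$ to the $\alpha$-cover above. The printed rule then allows $\zeta(0,tick)=2$. The preemptor rejects the legal string $tick.b$, and (5) fails.

(ii) *Range of $s$ in (4).* As printed, [5, Eq. (7)] ranges over all $s\in\Sigma^*$. For the illegal string $s=b.tick$ we have $sr\in L_\beta\cap L(\mathbf G)$ but $sr\notin\overline K$. So the restriction to $s\in\overline K$ cannot be dropped. This point does not affect (5) or (6).

## V. Localization with Communication Delay

In [5], channels with bounded or unbounded delay are composed with the plant. This gives a new TDES $\tilde{\mathbf G}$ over a larger alphabet, with the same forcible and prohibitible events. Agent $k$ has an alphabet $\Sigma_k$ containing $tick$, and observes a set $\tilde\Sigma_{o,k}$. Each index $\lambda$ is allocated to one agent $k(\lambda)$ with $\Gamma_\lambda\subseteq\Sigma_{k(\lambda)}$.

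The controlled behavior is a nonblocking generator $\mathbf{NSUP}$, meaning that $L(\mathbf{NSUP})=\overline{L_m(\mathbf{NSUP})}$. Its marked behavior is nonempty, controllable, $L_m(\tilde{\mathbf G})$-closed and *relatively coobservable*. The last property means that, for every $k$, it is relatively observable for the events of $\Sigma_k$ under $\tilde\Sigma_{o,k}$. The following contains [5, Theorem 2].

**Theorem 2.** *Let $\mathbf{NSUP}$ be as above, and put $\Sigma_{o,\lambda}=\tilde\Sigma_{o,k(\lambda)}$. Then a $\lambda$-cover exists for every $\lambda$. For any choice of covers, Steps (i)–(iii) applied to $\mathbf{NSUP}$ give a family $\mathbf{NLOC}$ of local preemptors and controllers with*
$$L(\tilde{\mathbf G})\cap L(\mathbf{NLOC})=L(\mathbf{NSUP}),\qquad L_m(\tilde{\mathbf G})\cap L_m(\mathbf{NLOC})=L_m(\mathbf{NSUP}).$$

*Proof of Theorem 2.* Since $c_\lambda\in\Sigma_{k(\lambda)}$, relative coobservability gives (1) for $c_\lambda$ under $\Sigma_{o,\lambda}$. Apply Theorem 1 to $\tilde{\mathbf G}$ and $\mathbf{NSUP}$. $\square$

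## VI. Conclusions

We have derived both localization theorems of [5], together with the correctness of the individual preemptors and controllers, from one lemma about one generator. Each hypothesis on the nonempty controlled behavior has a single role. Controllability assigns every exit to a generator, $L_m(\mathbf G)$-closedness settles the marked behavior, and observability guarantees that covers exist.
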